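\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ALG}{\texttt{OASIS}}
\newcommand{\D}[1]{\hat D_{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Convergence Proof for\\ \ALG{} with Adaptive Learning Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theoretical result of Jahani et al.\ on the
\ALG{} algorithm: its guarantee with adaptive learning rate, for convex and for
strongly convex objectives. Both cases follow from one inequality, obtained by
completing a square. Discarding the square gives the convex bound. Keeping it
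absorbs the cross term caused by the moving preconditioner, and the three terms
of the energy then contract separately at the stated linear rate, under a weaker
condition on the momentum parameter. The argument closes a gap in the original
proof of the linear rate. It also restores a factor $1/\alpha$ in the convex
bound, without which that bound is false.
\end{abstract}

\section{Introduction}

The subject of this note is the problem
\begin{equation}\label{eq:prob}
  \textstyle\min_{w\in\mathbb R^d}F(w),
\end{equation}
with $F$ smooth and convex, and the \ALG{} algorithm that Jahani, Rusakov, Shi,
Richt\'arik, Mahoney and Tak\'a\v c \cite{oasis} designed for it. \ALG{} scales
the gradient by a running estimate of the Hessian diagonal, and it computes its
learning rate from the last two gradients.

The central guarantee of \cite{oasis} concerns these two mechanisms acting
together. It has a convex part \cite[Theorem 4.6]{oasis} and a strongly convex
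part \cite[Theorem 4.9]{oasis}. The difficulty is that the objective need not
decrease, while the norm in which progress is measured changes at every step.
The original proof establishes smoothness in a weighted norm, derives a separate
energy estimate for each part, and bounds every effect of the change of norm in
absolute value. For the linear rate, the resulting errors must then be balanced
against strong convexity. We show that this balancing is unnecessary. Our
contributions are the following.
\begin{itemize}[leftmargin=12pt,itemsep=1pt]
\item \textbf{\textit{One Inequality for Both Cases.}} A completed square gives
a one-step inequality with an explicit remainder (Lemma~\ref{lem:step}). Each
theorem follows from a lower bound on this remainder.
\item \textbf{\textit{No Error Terms in the Linear Rate.}} When the
preconditioner moves slowly, the remainder has a favorable sign
(Lemma~\ref{lem:rem}). Changing the norm costs nothing either, because the gap
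between the preconditioner and its upper bound cannot shrink faster than the
energy is required to (Lemma~\ref{lem:D}).
\item \textbf{\textit{Full Strength.}} We keep the algorithm, the averaged
iterate, the energy and the constants of \cite{oasis}, apart from one necessary
correction (Remark~\ref{rem:convex}). No lemma of \cite{oasis} is assumed.
\end{itemize}

\noindent{\bf Notation.} We write $\|\cdot\|$ for the Euclidean and spectral
norms and $\odot$ for the entrywise product. For the preconditioner $\D k$, put
$\|x\|_k^2=x^T\D kx$ and $\|x\|_{k,*}^2=x^T\D k^{-1}x$. Given iterates $w_k$ and
a minimizer $w^*$ with value $F^*$, let
\[
 g_k=\nabla F(w_k),\qquad e_k=w_k-w^*,\qquad s_k=w_k-w_{k-1},\qquad
 \Delta_k=F(w_k)-F^*.
\]

\section{Related Work}

The methods relevant here have the form $w_{k+1}=w_k-\eta_k\D k^{-1}g_k$. We
group them by the factor that is adapted.

\smallskip\noindent{\bf Adaptive Learning Rate.} For $\D k=I$, the learning-rate
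rule, the energy and the weighted average used below are due to Malitsky and
Mishchenko \cite{mm20}. Their proof rests on the Cauchy--Schwarz and Young
inequalities, and \cite{oasis} carries it over to a moving norm. The simplest
analysis we know for a fixed norm is their later one \cite[Section 2.1]{mm24},
which remains in use \cite{ky26}. It expands $\|g_k-g_{k-1}\|^2$ and invokes
monotonicity of the gradient. We borrow both ideas. The quadratic expression
whose square we complete appears, for $\D k=I$, in \cite[footnote 1]{mm20}.

For strongly convex functions, \cite{mm20} slows the growth of the learning rate
so that the function-value term of the energy contracts, noting that the
original rule would make the derivation too technical. Gorbunov et al.\
\cite{gorbunov} likewise pass to a more conservative rule. \ALG{} keeps the
original rule, so this device is not available. We contract that term with the
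standard bound $2\mu\Delta_{k-1}\le\|g_{k-1}\|^2$, which is also used for
adaptive accelerated methods in \cite{zy26}.

\smallskip\noindent{\bf Diagonal Preconditioning.} The motion of the \ALG{}
preconditioner is usually controlled by
$\D k\preceq(1+2(1-\beta_2)\Gamma/\alpha)\D{k-1}$ or by its additive form; see
\cite{oasis} and \cite[Lemma 1]{beznosikov}. (The constants are defined below.)
Either estimate uses up part of the contraction. Lemma~\ref{lem:D}(ii) avoids
this loss.

\section{\ALG}

Fix $\alpha>0$, $\beta_2\in[0,1]$, $\eta_0>0$, a point $w_0$ and a diagonal
matrix $D_0$, and let $\theta_0=+\infty$. For $k\ge0$, the deterministic
algorithm of \cite{oasis} takes the step
\begin{equation}\label{eq:update}
 w_{k+1}=w_k-\eta_k\D k^{-1}g_k,\qquad
 \D k=\operatorname{diag}\big(\max\{|(D_k)_{ii}|,\alpha\}\big)_{i=1}^d,
\end{equation}
where, for $k\ge1$,
\begin{align}
 D_k&=\beta_2D_{k-1}+(1-\beta_2)\operatorname{diag}(v_k),
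 &v_k&=z_k\odot\nabla^2F(w_k)z_k,\label{eq:D}\\
 \eta_k&=\min\Big\{\sqrt{1+\theta_{k-1}}\,\eta_{k-1},\
 \frac{\|s_k\|_k}{2\|g_k-g_{k-1}\|_{k,*}}\Big\},
 &\theta_k&=\frac{\eta_k}{\eta_{k-1}}.\label{eq:eta}
\end{align}
The $z_k\in\{\pm1\}^d$ are random, and our statements hold for every
realization. The method stops if $g_k=0$. If $g_k=g_{k-1}$, the second entry in
\eqref{eq:eta} is $+\infty$; should this happen at $k=1$, any finite
$\eta_1\ge\alpha/(2L)$ may be taken, with $L$ as in
Assumption~\ref{as:smooth}.

\section{Theoretical Analysis}

We list the assumptions and three lemmas common to both cases, and then the two
theorems, which carry the same numbers as in \cite{oasis}. All proofs are in
Appendix~\ref{app}.

\begin{assumption}[Convexity]\label{as:convex}
Problem \eqref{eq:prob} has a solution $w^*$, and for some $\mu\ge0$ and all
$w,w'$,
\begin{equation}\label{eq:convex}
 F(w')\ge F(w)+\ip{\nabla F(w)}{w'-w}+\tfrac\mu2\|w'-w\|^2 .
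\end{equation}
\end{assumption}

\begin{assumption}[Smoothness]\label{as:smooth}
$F$ is of class $C^2$, and $\nabla F$ is $L$-Lipschitz.
\end{assumption}

Both assumptions are in force throughout; $\mu=0$ is the convex case. Adding two
copies of \eqref{eq:convex} gives
\begin{equation}\label{eq:mono}
 \ip{g_k-g_{k-1}}{s_k}\ge\mu\|s_k\|^2 .
\end{equation}
As in the analysis of \cite{oasis}, $\Gamma\ge\alpha$ is a bound on the absolute
values of the entries of $D_0$ and of all $v_k$. One exists because
$\|v_k\|\le\sqrt dL$. We set $\delta=2(1-\beta_2)\Gamma$ and use the energy
\[
 \Psi^{k+1}=\|e_{k+1}\|_k^2+\tfrac12\|s_{k+1}\|_k^2+2\eta_k(1+\theta_k)\Delta_k .
\]

\begin{lemma}[Preconditioner]\label{lem:D}
We have $\alpha I\preceq\D k\preceq\Gamma I$ for $k\ge0$. For $k\ge1$:
\begin{enumerate}[label=(\roman*),noitemsep,topsep=2pt]
\item $\|\D k-\D{k-1}\|\le\delta$;
\item $\D k-\rho\Gamma I\preceq(1-\rho)\D{k-1}$ for every $\rho\ge1-\beta_2$.
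\end{enumerate}
\end{lemma}

\begin{lemma}[Learning rate]\label{lem:eta}
For $k\ge1$ we have $\eta_k\ge\frac{\alpha}{2L}$ and, if $\mu>0$,
$\eta_k\le\frac{\Gamma}{2\mu}$.
\end{lemma}

\begin{lemma}[One step]\label{lem:step}
Let $k\ge1$, $x=\eta_kg_k$ and $y=\eta_kg_{k-1}$. Then
\begin{equation}\label{eq:step}
 \Psi^{k+1}\le\|e_k\|_k^2+\tfrac12\|s_k\|_k^2+2\eta_k\theta_k\Delta_{k-1}
 -\mu\eta_k\big(\|e_k\|^2+\theta_k\|s_k\|^2\big)-R_k,
\end{equation}
where $R_k=\tfrac12\|x-2y\|_{k,*}^2-2\ip{x}{(\D k^{-1}-\D{k-1}^{-1})y}$.
\end{lemma}

\subsection{Adaptive Learning Rate}

{\bf Convex.} By the first entry in \eqref{eq:eta}, the numbers
$a_i=\eta_i(1+\theta_i)-\eta_{i+1}\theta_{i+1}$, $i\ge1$, are nonnegative. Hence
\[
 \hat w_k=\frac{\eta_k(1+\theta_k)w_k+\sum_{i=1}^{k-1}a_iw_i}{S_k},
 \qquad\text{with}\quad S_k=\eta_1\theta_1+\sum_{i=1}^k\eta_i,
\]
is a convex combination of $w_1,\dots,w_k$.

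\begin{theorem}\label{thm:convex}
For every $\beta_2\in[0,1]$ and $k\ge1$,
\[
 F(\hat w_k)-F^*\le\frac{C+\delta Q_k}{2S_k}
 \le\frac1\alpha\Big(\frac{LC}{k}+2L(1-\beta_2)\Gamma\frac{Q_k}{k}\Big),
\]
where $C=\|e_1\|_0^2+\frac12\|s_1\|_0^2+2\eta_1\theta_1\Delta_0$ and
\[
 Q_k=\sum_{i=1}^kq_i,\qquad
 q_i=\Big(\frac{\eta_i\theta_i}{\alpha}+\frac12\Big)\|s_i\|^2
    +\Big(\frac{L^2\eta_i\theta_i}{\alpha}+1\Big)\|e_i\|^2 .
\]
\end{theorem}

\begin{remark}\label{rem:convex}
The first inequality is exactly what the proof in \cite{oasis} establishes. That
proof then substitutes $\eta_i\ge1/(2L)$ in place of $\eta_i\ge\alpha/(2L)$, so
its final bound lacks the factor $1/\alpha$. For $\alpha\ge1$,
Theorem~\ref{thm:convex} implies the printed bound. In general the factor cannot
be omitted. Take $F(w)=w^2/2$ on $\mathbb R$, $L=\Gamma=\beta_2=w_0=1$,
$D_0=\alpha<1/7$ and $\eta_0=\alpha/2$. Then $\eta_1=\alpha/2$, $\theta_1=1$ and
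$\hat w_1=w_1=1/2$, so $F(\hat w_1)-F^*=1/8>7\alpha/8=LC$. By continuity, the
printed bound also fails for $\beta_2$ slightly below $1$.
\end{remark}

\noindent{\bf Strongly Convex.} Theorem~\ref{thm:convex} makes no use of the
square in $R_k$. The linear rate comes from keeping it.

\begin{lemma}[Sign of the remainder]\label{lem:rem}
If $\delta\le\alpha/4$, then $R_k\ge\frac32\mu\eta_k\theta_k\|s_k\|^2$ for all
$k\ge1$.
\end{lemma}

\begin{theorem}\label{thm:strong}
Let $\mu>0$, $\kappa=L/\mu$ and $\rho=\frac{\alpha^2}{2\Gamma^2\kappa^2}$. If
$\beta_2\ge1-\rho/4$, then
\[
 \Psi^{k+1}\le(1-\rho)\Psi^k\qquad\text{for all }k\ge1.
\]
In particular, this holds under the hypothesis of \cite[Theorem 4.9]{oasis},
\begin{equation}\label{eq:beta}
 \beta_2\ge\max\Big\{1-\frac{\alpha^4\mu^4}{4L^2\Gamma^2(\alpha^2\mu^2+L\Gamma^2)},\
 1-\frac{\alpha^3\mu^3}{4L\Gamma(2\alpha^2\mu^2+L^3\Gamma^2)}\Big\}.
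\end{equation}
\end{theorem}

\begin{remark}
We add three comments.
\begin{enumerate}[itemsep=1pt,topsep=2pt]
\item The range $k\ge1$ covers every index for which $\Psi^k$ is defined.
\item The proof in \cite{oasis} contracts the function-value term by comparing
$\eta_k\theta_k$ with $\eta_k(1+\theta_k)$. The coefficient to compare with in
$\Psi^k$ is, however, $\eta_{k-1}(1+\theta_{k-1})$. This equals $\eta_k\theta_k$
whenever the first entry in \eqref{eq:eta} is the minimum, so a comparison of
coefficients gives no contraction. Lemma~\ref{lem:rem} supplies the missing
decrease.
\item If $\delta\le\alpha/4$, Lemma~\ref{lem:rem} gives $R_k\ge0$ in the convex
case too. The proof of Theorem~\ref{thm:convex} then works with
$q_i=\|e_i\|^2+\frac12\|s_i\|^2$.
\end{enumerate}
\end{remark}

\section{Final Remarks}

Both adaptive-learning-rate guarantees of \ALG{} follow from \eqref{eq:step}. In
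the convex case we reach the same recursion as \cite{oasis} by a shorter route.
In the strongly convex case the mechanism is different: the motion of the
preconditioner leaves no error term to be paid for. The fixed-learning-rate,
line-search and stochastic results of \cite{oasis} do not involve the rule
\eqref{eq:eta}, and we have not revisited them.

\appendix
\section{Theoretical Results and Proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:D}}

By \eqref{eq:D} and induction, the entries of $D_k$ lie in $[-\Gamma,\Gamma]$,
so each moves by at most $\delta$ per step. The truncation
$t\mapsto\max\{|t|,\alpha\}$ maps $[-\Gamma,\Gamma]$ into $[\alpha,\Gamma]$ and
is $1$-Lipschitz, which gives the bounds on $\D k$ and (i). It is also convex,
so $\D k\preceq\beta_2\D{k-1}+(1-\beta_2)\Gamma I$. Therefore
\[
 \Gamma I-\D k\succeq\beta_2(\Gamma I-\D{k-1})\succeq(1-\rho)(\Gamma I-\D{k-1}),
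\]
which is (ii). \qed

\subsection{Proof of Lemma~\ref{lem:eta}}

Since $\alpha I\preceq\D k\preceq\Gamma I$, the second entry in \eqref{eq:eta}
lies between $\alpha/(2\ell)$ and $\Gamma/(2\ell)$, where
$\ell=\|g_k-g_{k-1}\|/\|s_k\|$. By \eqref{eq:mono} and smoothness,
$\mu\le\ell\le L$. This gives the upper bound. The first entry is $+\infty$ for
$k=1$ and at least $\eta_{k-1}$ afterwards, so the lower bound follows by
induction. \qed

\subsection{Proof of Lemma~\ref{lem:step}}

By \eqref{eq:update},
\begin{equation}\label{eq:xy}
 \D k^{-1}x=-s_{k+1},\qquad \D{k-1}^{-1}y=-\theta_ks_k .
\end{equation}
Expand $e_{k+1}=e_k+s_{k+1}$, and apply \eqref{eq:convex} at $w=w_k$, first with
$w'=w^*$ and then with $w'=w_{k-1}$:
\begin{align*}
 \|e_{k+1}\|_k^2+\tfrac12\|s_{k+1}\|_k^2
   &=\|e_k\|_k^2-2\ip x{e_k}+\tfrac32\|x\|_{k,*}^2,\\
 2\eta_k\Delta_k&\le2\ip x{e_k}-\mu\eta_k\|e_k\|^2,\\
 2\eta_k\theta_k\Delta_k
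   &\le2\eta_k\theta_k\Delta_{k-1}-2\ip x{\D{k-1}^{-1}y}
      -\mu\eta_k\theta_k\|s_k\|^2 .
\end{align*}
The left-hand sides add up to $\Psi^{k+1}$. On the right, complete the square:
\[
 \tfrac32\|x\|_{k,*}^2-2\ip x{\D{k-1}^{-1}y}=2\|x-y\|_{k,*}^2-R_k .
\]
Finally, $2\|x-y\|_{k,*}^2\le\frac12\|s_k\|_k^2$ by \eqref{eq:eta}. \qed

\subsection{Proof of Theorem~\ref{thm:convex}}

Discard the square in $R_k$. By \eqref{eq:xy}, Lemma~\ref{lem:D} and
$\|g_k\|\le L\|e_k\|$,
\[
 -R_k\le2\eta_k\theta_k\ip{g_k}{\D k^{-1}(\D k-\D{k-1})s_k}
 \le\frac{\delta\eta_k\theta_k}{\alpha}\big(L^2\|e_k\|^2+\|s_k\|^2\big).
\]
Insert this in \eqref{eq:step} and use $\D k\preceq\D{k-1}+\delta I$. The result
is $\Psi^2\le C+\delta q_1$ for $k=1$, and
$\Psi^{k+1}\le\Psi^k-2a_{k-1}\Delta_{k-1}+\delta q_k$ for $k\ge2$. Jensen's
inequality and the sum of these estimates give
\[
 2S_k\big(F(\hat w_k)-F^*\big)\le\Psi^{k+1}+2\sum_{i=1}^{k-1}a_i\Delta_i
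 \le C+\delta Q_k .
\]
By Lemma~\ref{lem:eta}, $2S_k\ge k\alpha/L$. \qed

\subsection{Proof of Lemma~\ref{lem:rem}}

Fix a coordinate $i$, and let $h=(\D{k-1})_{ii}$ and $\tau=h/(\D k)_{ii}$. These
two entries are at least $\alpha$ and differ by at most $\alpha/4$, so
$\tau\in[\frac45,\frac54]$. The contribution of this coordinate to
$R_k-\frac32\ip{y-x}{\D{k-1}^{-1}y}$ is
\[
 \frac1{2h}\Big(\tau x_i^2+(7-8\tau)x_iy_i+(4\tau-3)y_i^2\Big).
\]
The form in parentheses has discriminant $48\tau^2-100\tau+49$. This is convex
in $\tau$ and equals $-\frac7{25}$ and $-1$ at the two endpoints, so the form is
nonnegative. Summing over $i$ and using \eqref{eq:xy} and \eqref{eq:mono},
\[
 R_k\ge\tfrac32\ip{y-x}{\D{k-1}^{-1}y}
 =\tfrac32\eta_k\theta_k\ip{g_k-g_{k-1}}{s_k}
 \ge\tfrac32\mu\eta_k\theta_k\|s_k\|^2,
\]
as claimed. \qed

\subsection{Proof of Theorem~\ref{thm:strong}}

Since $\theta_0=+\infty$, we have $\Psi^1=+\infty$, so let $k\ge2$. Put
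$m=\alpha/(\Gamma\kappa)\le\alpha/\Gamma\le1$. Then $\rho=m^2/2$ and
$\delta\le m^2\Gamma/4\le\alpha/4$, so Lemmas~\ref{lem:step} and~\ref{lem:rem}
give
\begin{equation}\label{eq:three}
 \Psi^{k+1}\le\big(\|e_k\|_k^2-\mu\eta_k\|e_k\|^2\big)
 +\tfrac12\big(\|s_k\|_k^2-\mu\eta_k\theta_k\|s_k\|^2\big)
 +2\eta_k\theta_k\big(\Delta_{k-1}-\mu\|s_k\|^2\big).
\end{equation}
By Lemma~\ref{lem:eta}, $\mu\eta_j\ge m\Gamma/2$ for all $j\ge1$, and
$\theta_k\ge m$. Thus $\mu\eta_k$ and $\mu\eta_k\theta_k$ are both at least
$\rho\Gamma$. By Lemma~\ref{lem:D}(ii), the first two brackets in
\eqref{eq:three} are at most $(1-\rho)\|e_k\|_{k-1}^2$ and
$(1-\rho)\|s_k\|_{k-1}^2$.

For the third bracket, \eqref{eq:convex} gives
$\Delta_{k-1}\le\ip{g_{k-1}}{e_{k-1}}-\frac\mu2\|e_{k-1}\|^2
\le\|g_{k-1}\|^2/(2\mu)$. Hence
\[
 \mu\|s_k\|^2\ge\frac{\mu\eta_{k-1}^2}{\Gamma^2}\|g_{k-1}\|^2
 \ge2\Big(\frac{\mu\eta_{k-1}}{\Gamma}\Big)^2\Delta_{k-1}\ge\rho\Delta_{k-1},
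\]
and this bracket is at most $(1-\rho)\Delta_{k-1}$. Since
$\eta_k\theta_k\le\eta_{k-1}(1+\theta_{k-1})$, we conclude that
$\Psi^{k+1}\le(1-\rho)\Psi^k$.

It remains to see that \eqref{eq:beta} implies our hypothesis. In terms of $m$,
it reads
\[
 1-\beta_2\le\frac{m^2}{4\max\{1+1/(Lm^2),\ 2m+L/m\}} .
\]
The first entry of this maximum is at least $2$ if $L\le1$, and the second is at
least $m+1/m\ge2$ if $L\ge1$. So $1-\beta_2\le m^2/8=\rho/4$. \qed

\end{document}
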